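# Dual dynamic programming with general integer states: a horizon-free bound for random costs and final state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-stage stochastic integer programs with additive integer dynamics, Markovian costs, deterministic bounded decision sets, and a state constraint at the final date only. Cen showed that dual dynamic programming solves them exactly when the states are binary. We treat general integer states. Let $m$ be the state dimension. Write the decision sets and the final set as sums of pieces, each of which changes the state by at most $\Delta$ and the cost by at most $C$. We prove that all Bellman functions lie within $\Gamma=103\sqrt m\,(150\Delta)^mC$ of convex functions, whatever the horizon, the Markov chain and the range of the states. With cuts of the form "affine function minus $\gamma|x|^2$", dual dynamic programming then has a final error of at most $(\Gamma-\gamma)^+$. Thus affine cuts lose a bounded amount over the whole horizon, and a curvature independent of the horizon restores exactness. A two-stage example shows that $\Gamma$ is optimal up to an absolute constant in the base of the exponential.

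**Key-words:** stochastic programming, integer programming, dual dynamic programming, integrality gap, online rounding.

## 1 Introduction

Let $(\xi_t)_{0\le t\le T}$ be a finite state Markov chain with deterministic $\xi_0$, and let $(\mathcal F_t)$ be its filtration. We study the problem that Cen [4] introduced for the management of a portfolio of gas contracts:

$$
\begin{aligned}
v^{int}:=\min\quad&\mathbb E\Big[\sum_{t=0}^{T-1}c_t(\xi_t)u_t+g(\xi_T,x_T)\Big]\\
\text{subject to}\quad&u_t\in\mathfrak U_t\cap\mathbb Z^n,\quad u_t\ \text{is }\mathcal F_t\text{-measurable},\\
&x_{t+1}=x_t+A_tu_t,\quad x_0=0,\quad x_T\in\mathfrak X_T\ \text{ almost surely.}
\end{aligned}\tag{1}
$$

The polytopes $\mathfrak U_t\subset\mathbb R^n$, $\mathfrak X_T\subset\mathbb R^m$ and the matrices $A_t$ are deterministic. The function $g(\xi,\cdot)$ is convex and $L$-Lipschitz for the Euclidean norm $|\cdot|$. The following assumption is in force throughout.

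**Assumption 1.1.** *The matrices $A_t$ have integer entries, and (1) is feasible.*

We need neither complete recourse nor a Slater condition. In particular, $\mathfrak X_T$ may be a single point.

Put $Z_t=\mathfrak U_t\cap\mathbb Z^n$ for $t<T$, and $Z_T=\mathfrak X_T\cap\mathbb Z^m$. The *hull relaxation* is the convex stochastic program obtained from (1) by requiring only

$$u_t\in\operatorname{conv}Z_t,\qquad x_T\in\operatorname{conv}Z_T.\tag{2}$$

Theorem 6.12 of [4] states that stochastic dual dynamic programming (SDDP) with cutting planes solves (1) exactly if all admissible states are binary. For other states, the method replaces the Bellman function by a convex hull at every stage. Remark 5.3 of [4] observes that the approximation deteriorates along the backward recursion, and gives no bound on the loss.

Exact methods for general integer states have since been found. Zou, Ahmed and Sun [22] expand the states in binary. Ahmed, Cabral and da Costa [2], Zhang and Sun [21], Deng and Xie [9], and Bansal and Küçükyavuz [3] subtract a penalty from an affine cut. Qu, Yan and Kuo [19] add terms indexed by residue classes, and consider the best bound attainable with a capped penalty. Romeijnders and van der Laan [20] obtain convergence with affine cuts in extended spaces.

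These results do not control the effect of the horizon. The penalty coefficient is assumed large enough [21], or is taken from a Lipschitz constant [2, 19] or from the range of the value function [9]. When cuts are not tight, the analysis of Leclère [14] charges one duality gap for each stage.

For deterministic integer programs, proximity theorems bound the gap independently of the right-hand side [6, 11]. The closest result to ours is that of Cslovjecsek et al. [7], whose bound for a deterministic relaxation of type (2) is independent of the number of blocks. Applied to each scenario of (1), however, it produces decisions that anticipate future prices. The proximity bounds for multi-stage stochastic programs [8, 12] respect nonanticipativity, but they grow with the number of stages.

In this article we prove a bound for (1) that does not contain $T$. Let $v^\gamma$ be the value obtained with cuts of the form $\lambda^0+\lambda\cdot x-\gamma|x|^2$, so that $v^0$ is the nested convex hull bound of [4]. Theorem 6.2 gives

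$$0\le v^{int}-v^\gamma\le(\Gamma-\gamma)^+,\qquad \Gamma:=103\sqrt m\,(150\Delta)^m\,C.\tag{3}$$

The constants $\Delta$ and $C$ are defined in Assumption 3.1. If $\mathfrak U_t$ and $\mathfrak X_T$ are boxes, any $\Delta\ge1$ bounding the column norms of the $A_t$ will do, together with any $C>0$ bounding $L$ and the absolute prices.

An SDDP algorithm reaches $v^\gamma$ almost surely in finitely many iterations, and yields an optimal policy if $\gamma>\Gamma$. On binary states $|x|^2$ is linear, so this contains the exactness of affine cuts in [4, Theorem 6.12]. What is new is the horizon-free bound (3), and the fact that its order $\Theta(\Delta)^mC$ is optimal, both for the gap at $\gamma=0$ and for the curvature needed for exactness.

Section 2 recalls the dynamic programming equation, and Section 3 describes the feasible sets. Section 4 turns a continuous policy into an integer one. Section 5 defines $v^\gamma$ and gives the lower bounds. Section 6 contains the algorithm and the main theorem.

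## 2 Dynamic programming principle

Let $Q^{int}_t(x,\xi)$ be the optimal value of (1) started at time $t$ from $x_t=x$ and $\xi_t=\xi$, with value $+\infty$ if that problem is infeasible. Then

$$Q_t^{int}(x,\xi)=\min_{u\in Z_t}\Big\{c_t(\xi)u+\mathbb E\big[Q^{int}_{t+1}(x+A_tu,\xi_{t+1})\mid\xi_t=\xi\big]\Big\}.\tag{4}$$

The value $Q_t^{hull}$ of the hull relaxation satisfies the same equation with $\operatorname{conv}Z_t$ in place of $Z_t$. It is convex in $x$, and $Q_t^{hull}\le Q_t^{int}$ at integer states.

**Example 2.1.** Fix an integer $a\ge2$, take $T=2$ and $g=0$, and let $e_1,\dots,e_m$ be the unit vectors. At time $0$ we choose $u_0\in\{0,1,2\}$ at no cost, and $x_1=u_0e_1$. We then observe $\xi_1=\pm1$, each with probability $1/2$, and choose integers

$$0\le w\le1,\qquad 0\le z_1\le a-1,\qquad 0\le z_i\le a^m\quad(2\le i\le m),$$

at cost $\xi_1z_m$. The final constraint is

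$$x_2=x_1-aw\,e_1+\sum_{i<m}z_i(e_i-ae_{i+1})+z_me_m=e_1 .$$

It reads $u_0-aw+z_1=1$ and $z_{i+1}=az_i$. For $u_0=0,1,2$ it forces $z_1=1,0,a-1$ respectively. The values of $Q_1^{int}(\cdot,\xi)$ at $0,e_1,2e_1$ are therefore

$$\xi a^{m-1},\qquad 0,\qquad \xi a^{m-1}(a-1).\tag{5}$$

Since $\mathbb E\xi_1=0$, we have $v^{int}=0$.

## 3 Feasible set

Let $D_t\subset\mathbb Z^m$ be the finite set of states visited at time $t$ by feasible integer trajectories of (1). It does not depend on the prices, and $D_0=\{0\}$. For a function $V(x,\xi)$ defined for $x\in D_{t+1}$, and for $x\in D_t$, set

$$\mathcal B_tV(x,\xi)=\min\Big\{c_t(\xi)u+\mathbb E[V(x+A_tu,\xi_{t+1})\mid\xi_t=\xi]\ :\ u\in Z_t,\ x+A_tu\in D_{t+1}\Big\}.$$

The operator $\mathcal B_t$ is monotone and concave. On $D_t$ we have

$$Q_t^{int}=\mathcal B_tQ_{t+1}^{int},\qquad Q_t^{hull}\le\mathcal B_tQ_{t+1}^{hull}.\tag{6}$$

It is convenient to treat $u_T:=x_T\in Z_T$ as a last decision, with $A_T:=-\mathrm{Id}$. The final constraint becomes $\sum_{t=0}^TA_tu_t=0$.

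**Assumption 3.1.** *Each $Z_t$, $0\le t\le T$, is written as a Minkowski sum of finitely many finite sets of integer vectors, called pieces. The constants $\Delta\ge1$ and $C>0$ are such that, for all $w,w'$ in the same piece of $Z_t$ and all $\xi$,*

$$|A_t(w-w')|\le\Delta,\qquad |c_t(\xi)(w-w')|\le C\ \text{ if }t<T,\qquad L|w-w'|\le C\ \text{ if }t=T.$$

This assumption only fixes the constants, since $Z_t$ can be taken as a single piece. The number of pieces will play no role. The integer points of a box form a sum of one point and of sets $\{0,e_j\}$, which gives the values of $\Delta$ and $C$ announced in the introduction.

For general polytopes, the size of the pieces can be bounded in terms of the constraint matrix alone. The next lemma is a form of Maclagan's finiteness theorem for atomic fibers [17].

**Lemma 3.2.** *Let $B\in\mathbb Z^{r\times n}$ be such that $Bu\le0$ implies $u=0$. There is a number $\delta(B)$ such that every nonempty set $Z(b)=\{u\in\mathbb Z^n:Bu\le b\}$, $b\in\mathbb Z^r$, is a sum of subsets of $\mathbb Z^n$ of diameter at most $\delta(B)$.*

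*Proof.* Call a nonempty $Z(b)$ atomic if it is not a sum $Z(b')+Z(b'')$ of two sets with at least two points each. By induction on the cardinality, every nonempty $Z(b)$ is a sum of atomic sets. It suffices to show that there are finitely many atomic sets up to translation.

Suppose that there are infinitely many, each with at least two points and no two being translates. Let $I(b)$ be the monomial ideal generated by the exponent vectors $b-Bu$, $u\in Z(b)$. Every infinite family of monomial ideals in $r$ variables contains two members, one included in the other [17, Theorem 1.1]. Hence $I(b)\subset I(b')$ for two of our sets.

For each $u\in Z(b)$ there is then $u'\in Z(b')$ with $b-Bu\ge b'-Bu'$, that is, $u-u'\in Z(b-b')$. So $Z(b)=Z(b')+Z(b-b')$. Atomicity forces $Z(b-b')$ to be a single point, and the two sets are translates, a contradiction. $\square$

**Remark 3.3.** Suppose that the $A_t$ and the integer matrices describing $\mathfrak U_t$ and $\mathfrak X_T$ belong to a fixed finite family. By Lemma 3.2, $\Delta$ and $C$ can be chosen in terms of this family, $L$ and $\max_{t,\xi}|c_t(\xi)|$ only. Then $\Gamma$ is independent of $T$ and of all right-hand sides.

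**Example 3.4** (Example 2.1 continued). All sets are boxes, and Assumption 3.1 holds with $\Delta=a+1$ and $C=1$.

## 4 Rounding method

We convert a policy of the hull relaxation into a policy of (1) in two steps, both nonanticipative. The first step proposes integer decisions with the same expected running cost, which miss the final constraint by $O(m\Delta)$ on average. The second step rejects a few proposals so that the constraint holds exactly.

### 4.1 Generating integer proposals

A rule is *online* if it answers each input before seeing the next one. The following lemma uses the idea of a walk with a fixed stationary law, due to Liu, Sah and Sawhney [15], and the coupling of three such walks, due to Aden-Ali [1]. An exponential density makes the verification short.

**Lemma 4.1.** *There is a randomized online rule that assigns signs $\varepsilon_i=\pm1$ to vectors $v_i\in\mathbb R^m$ with $|v_i|\le1$, such that for every fixed finite input sequence,*

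$$\mathbb E\varepsilon_i=0\ \text{ for all }i,\qquad \mathbb E\Big|\sum_i\varepsilon_iv_i\Big|\le24m.$$

*Proof.* Let $f$ be the probability density proportional to $\exp(-|x|/4)$. The mean of $|x|$ under $f$ is $4m$. Draw $W^1,W^2,W^3$ independently from $f$. When a vector $v$ arrives, put

$$p_j^\pm=\tfrac13\min\Big\{1,\frac{f(W^j\pm v)}{f(W^j)}\Big\}\in[\tfrac14,\tfrac13],\qquad r_j=1-p_j^+-p_j^-\in[\tfrac13,\tfrac12].$$

Let $s=(r_1+r_2+r_3)/2$, $q_0=1-s$ and $q_j=s-r_j$. Then $q_0+q_1+q_2+q_3=1$ and $q_0\ge0$. For $j=1,2,3$ we also have $q_j\ge\frac1{12}\ge|p_j^+-p_j^-|$.

Draw $\eta\in\{-1,0,1\}^3$ as follows. With probability $q_0$, it is uniform among the six nonconstant vectors of $\{-1,1\}^3$. With probability $\frac12\big(q_j\pm(p_j^+-p_j^-)\big)$, it is $\pm$ the $j$-th unit vector. Output $\varepsilon=\eta_1+\eta_2+\eta_3\in\{-1,1\}$, and replace each $W^j$ by $W^j+\eta_jv$.

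Since $q_0+q_j=p_j^++p_j^-$, the conditional probability of $\eta_j=\pm1$ is $p_j^\pm$. Thus each $W^j$ makes a Metropolis step, which preserves $f$. The signed sum is the total displacement of $W^1+W^2+W^3$, so its mean norm is at most $6\cdot4m$. Finally, the law of the process is unchanged when all $W^j$ and all $\eta$ change sign, which gives $\mathbb E\varepsilon_i=0$. $\square$

We pass from signs to general choices by rounding one binary digit at a time, as in [16, 10].

**Lemma 4.2.** *Let $Y_1,\dots,Y_I$ be finite sets, and let $a_i:Y_i\to\mathbb R^m$ have images of diameter at most $\delta$. There is a randomized online rule that receives probability vectors $\pi_i$ on $Y_i$ and returns $\hat w_i\in Y_i$. For every fixed input sequence, $\hat w_i$ has law $\pi_i$, and*

$$\mathbb E\Big|\sum_i\Big(a_i(\hat w_i)-\sum_{w\in Y_i}\pi_i(w)a_i(w)\Big)\Big|\le25m\delta .$$

*Proof.* We may assume $\delta>0$. Choose $k$ with $2^k\ge\sum_i\#Y_i$. Take a uniform variable $\tau\in[0,1)$ and $k$ copies of the rule of Lemma 4.1, all independent.

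When $\pi_i$ arrives, cut $[0,1)$ into intervals of lengths $\pi_i(w)$. Let $\pi_i^k(w)$ be the fraction of the points $(\tau+j)2^{-k}$, $0\le j<2^k$, that fall in the interval of $w$. Then $\mathbb E\pi_i^k=\pi_i$, and each weight changes by at most $2^{-k}$. The mean of $a_i$ changes by at most $2^{-k}\delta\,\#Y_i$, and these bounds sum to at most $\delta$.

For $l=k,\dots,1$, suppose that the weights of $\pi_i^l$ are multiples of $2^{-l}$. An even number of them are odd multiples, and we pair the corresponding points by a fixed rule. For each pair $(w,w')$, send $(a_i(w)-a_i(w'))/\delta$ to copy $l$ and receive a sign $\varepsilon$. Add $\varepsilon2^{-l}$ to the weight of $w$, and subtract it from the weight of $w'$. The result is a probability vector $\pi_i^{l-1}$ whose weights are multiples of $2^{-(l-1)}$. At the end, $\pi_i^0$ is concentrated at one point $\hat w_i$.

Condition on $\tau$ and on the copies $l+1,\dots,k$. All the $\pi_i^l$, and the whole sequence sent to copy $l$, are then fixed. By Lemma 4.1, $\pi_i^{l-1}$ has conditional mean $\pi_i^l$, and the total error made at level $l$ has mean norm at most $24m\delta2^{-l}$. Hence $\mathbb E\pi_i^0=\pi_i$, and the overall error has mean norm at most $\delta+24m\delta$. $\square$

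### 4.2 Restoring feasibility

Suppose that $b\in\sum_ia_i(Y_i)$, and that proposals $\hat w_i\in Y_i$ arrive in order. Once $w_1,\dots,w_{i-1}$ are chosen, call $w\in Y_i$ *admissible* if

$$b-\sum_{j<i}a_j(w_j)-a_i(w)\in\sum_{j>i}a_j(Y_j).\tag{7}$$

The *lazy rule* sets $w_i=\hat w_i$ if $\hat w_i$ is admissible. Otherwise it rejects the proposal and takes any admissible $w_i$. By induction such a point exists, and $\sum_ia_i(w_i)=b$.

A finite sequence of vectors is *zero-sum free* if no nonempty subsequence sums to zero. The next observation is the reason why a bound of offline type holds for a nonanticipative rule.

**Lemma 4.3.** *Let $J$ be the set of rejected indices. The corrections $d_i=a_i(w_i)-a_i(\hat w_i)$, $i\in J$, form a zero-sum free sequence with sum $b-\sum_ia_i(\hat w_i)$.*

*Proof.* The value of the sum follows from $\sum_ia_i(w_i)=b$. Suppose that $\sum_{j\in J'}d_j=0$ for a nonempty $J'\subset J$, and let $i=\min J'$. Replace $w_j$ by $\hat w_j$ for every $j\in J'$. The new sequence still has total $b$. It agrees with $(w_j)$ before index $i$, and it uses $\hat w_i$ at index $i$. So $\hat w_i$ was admissible, a contradiction. $\square$

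To bound the number of corrections we count partial sums, as Eisenbrand and Weismantel do [11]. We order the terms by Chobanyan's rearrangement [5], and use the following result of Kulkarni, Reis and Rothvoss [13, Theorem 1].

> For any $v_1,\dots,v_k$ in the unit ball of $\mathbb R^m$, there are random signs such that each $\sigma_i=\sum_{j\le i}\varepsilon_jv_j$ satisfies $\mathbb E\exp(\langle\sigma_i,y\rangle^2/100)\le2$ for all unit vectors $y$.

By Jensen's inequality, these signs satisfy

$$\mathbb E|\sigma_i|\le10\sqrt{m\ln2}\le8.5\sqrt m.\tag{8}$$

This result is used only in the analysis.

**Lemma 4.4.** *Let $d_1,\dots,d_k\in\mathbb Z^m$ be zero-sum free, with $|d_i|\le\Delta$ and sum $h$. Then*

$$k\le2\Big(1+\frac{|h|}{\sqrt m\,\Delta}\Big)(150\Delta)^m.$$

*Proof.* Assume $k\ge1$. The vectors $v_i=d_i-h/k$ have norm at most $2\Delta$ and sum to zero. For a given ordering, let $S_i=\sum_{j\le i}v_j$ and $M_i=(S_{i-1}+S_i)/2$. Choose the ordering that minimizes $H=\sum_i|M_i|$.

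Given signs $\varepsilon_i$, let $\sigma_i=\sum_{j\le i}\varepsilon_jv_j$ and $\mu_i=(\sigma_{i-1}+\sigma_i)/2$. Form a new ordering: first the terms with sign $+$ in their current order, then the other terms in reverse order. In this ordering, the midpoint attached to $v_i$ is $(M_i+\mu_i)/2$ if $\varepsilon_i=1$, and $-(M_i-\mu_i)/2$ otherwise.

Minimality gives $H\le\frac12\big(H+\sum_i|\mu_i|\big)$, so $H\le\sum_i|\mu_i|$ for every choice of signs. Applying (8) to the vectors $v_i/(2\Delta)$, we get $H\le17\sqrt m\,\Delta k$. Hence at least $k/2$ indices satisfy $|M_i|\le34\sqrt m\,\Delta$, and therefore $|S_i|\le35\sqrt m\,\Delta$.

For these indices, the integer points $d_1+\dots+d_i=S_i+\frac ikh$ lie within $35\sqrt m\,\Delta$ of the segment $[0,h]$. They are distinct because the sequence is zero-sum free. Cover the segment by at most $1+|h|/(\sqrt m\,\Delta)$ balls of radius $\sqrt m\,\Delta/2$. The open unit cubes centered at our points are disjoint, and they lie in the union of the concentric balls of radius $36\sqrt m\,\Delta$.

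A ball of radius $R\sqrt m$ has volume at most $(\sqrt{2\pi\mathrm e}\,R)^m$. Since $36\sqrt{2\pi\mathrm e}<150$, comparing volumes proves the claim. $\square$

### 4.3 The integer policy

Algorithm 1 combines the two steps. Pieces are ordered by time, and a piece of $Z_s$ carries the map $w\mapsto A_sw$. The relaxed policy follows its own trajectory $(\bar x_s)$, which the integer decisions do not affect. We write $\bar u_T=\bar x_T$.

**Algorithm 1** (integer policy from a relaxed policy $\bar u$, started at $x_t=x\in D_t$). For $s=t,\dots,T$:

1. Observe $\xi_s$ and compute $\bar u_s\in\operatorname{conv}Z_s$.
2. By a fixed rule, write $\bar u_s$ as the sum of the means of probability vectors on the pieces of $Z_s$. This is possible because convex hulls commute with Minkowski sums.
3. Draw a proposal in each piece by Lemma 4.2. Use one run of that rule for all pieces with $s<T$, and a second run for the pieces of $Z_T$.
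4. Apply the lazy rule with $b=-x$. Let $u_s$ be the sum of the points chosen in the pieces of $Z_s$.

The test (7) is a deterministic integer feasibility problem. It involves no prices.

**Proposition 4.5.** *Under Assumption 3.1, Algorithm 1 turns every feasible policy of the hull relaxation, started at $x\in D_t$, into a randomized feasible integer policy. The expected cost increases by at most $\Gamma$. Consequently,*

$$Q_t^{hull}\le Q_t^{int}\le Q_t^{hull}+\Gamma\quad\text{on }D_t,\qquad0\le t\le T.\tag{9}$$

*Proof.* For every outcome of the auxiliary randomness, the decisions are adapted, $u_s\in Z_s$, and $x+\sum_{s=t}^{T-1}A_su_s=u_T\in Z_T$. So the policy is feasible.

Fix a price path. The inputs of Lemma 4.2 are then fixed, and we take expectations over the auxiliary randomness only. Let $\hat u_s$ be the sum of the proposals at time $s$. Let $\delta_T$ be the largest diameter of a piece of $Z_T$, so that $\delta_T\le\Delta$ and $L\delta_T\le C$. Lemma 4.2 gives

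$$\mathbb E\hat u_s=\bar u_s,\qquad\mathbb E\Big|\sum_{s=t}^{T-1}A_s(\hat u_s-\bar u_s)\Big|\le25m\Delta,\qquad\mathbb E|\hat u_T-\bar u_T|\le25m\delta_T .$$

Since $\sum_{s=t}^TA_s\bar u_s=b$, the vector $h=b-\sum_{s=t}^TA_s\hat u_s$ satisfies $\mathbb E|h|\le50m\Delta$. By Lemmas 4.3 and 4.4, the number $k$ of rejections satisfies

$$\mathbb Ek\le2(1+50\sqrt m)(150\Delta)^m\le102\sqrt m\,(150\Delta)^m.$$

Consider the cost $\sum_{s=t}^{T-1}c_s(\xi_s)u_s+g(\xi_T,u_T)$. Passing from $\bar u$ to $\hat u$ preserves the mean of its linear part, and increases the mean of $g$ by at most $25mL\delta_T\le25mC$. Passing from $\hat u$ to $u$ costs at most $C$ per rejection. The mean increase is therefore at most $C(25m+\mathbb Ek)\le\Gamma$.

Averaging over price paths proves the first statement. A randomized feasible policy costs at least $Q_t^{int}$, and (9) follows. $\square$

## 5 Limitation of convex approximation

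For $\gamma\ge0$, a *$\gamma$-cut* is a function $\ell(z)=\lambda^0+\lambda\cdot z-\gamma|z|^2$. For $f:D_t\to\mathbb R$ and $x\in D_t$, define

$$\mathcal E_\gamma f(x)=\min\Big\{\sum_{z\in D_t}\alpha_z\big(f(z)+\gamma|z-x|^2\big)\ :\ \alpha\ge0,\ \sum_z\alpha_z=1,\ \sum_z\alpha_zz=x\Big\}.\tag{10}$$

For feasible $\alpha$ we have $\sum_z\alpha_z|z-x|^2=\sum_z\alpha_z|z|^2-|x|^2$. Linear programming duality then gives

$$\mathcal E_\gamma f(x)=\max\{\ell(x):\ \ell\text{ is a }\gamma\text{-cut and }\ell\le f\text{ on }D_t\}.\tag{11}$$

The operator $\mathcal E_\gamma$ is monotone, and $\mathcal E_\gamma f\le f$. Applying it for each $\xi$ separately, we set

$$Q_T^\gamma=g,\qquad Q_t^\gamma=\mathcal B_t\,\mathcal E_\gamma Q_{t+1}^\gamma,\qquad v^\gamma=Q_0^\gamma(0,\xi_0).\tag{12}$$

By (6), $Q_t^\gamma\le Q_t^{int}$. For $\gamma=0$, the operator $\mathcal E_0$ takes the convex hull, and (12) is the approximation $Q_T^{int,conv}$ of [4, Section 5].

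**Proposition 5.1.** *For every $m\ge1$, every integer $\Delta\ge3$ and every $C>0$, there is an instance of (1) with $T=2$ that satisfies Assumption 3.1 and*

$$v^{int}-v^\gamma\ge\tfrac12\Big(\tfrac12(\Delta-1)^mC-\gamma\Big)^+\qquad\text{for all }\gamma\ge0.$$

*Proof.* Take Example 2.1 with $a=\Delta-1$, and multiply the costs by $C$. Since $D_2$ is a single point, $Q_1^\gamma=Q_1^{int}$. Choose $u_0=1$. By (5), $\mathcal E_\gamma Q_1^\gamma(e_1,\xi)\le0$ for both values of $\xi$. For $\xi=-1$, putting weight $1/2$ on each of $0$ and $2e_1$ in (10) gives the value $\gamma-a^mC/2$. Thus $v^\gamma\le-\frac12(a^mC/2-\gamma)^+$, while $v^{int}=0$. $\square$

**Remark 5.2.** The absence of intermediate state constraints is essential. Repeat Example 2.1 $k$ times with independent prices, and impose $x_{2j}=je_1$ for $j=1,\dots,k$. The repetitions do not interact, so their gaps add up. The gap at $\gamma=0$ is at least $ka^m/4$. It grows linearly with $T=2k$, although $m$, $\Delta$ and $C$ are fixed.

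## 6 Cutting plane technique for general integer states

### 6.1 Tightness of the cuts

The next lemma shows that $\gamma$-cuts are tight for any function within $\gamma$ of a convex function.

**Lemma 6.1.** *Let $\varphi$ be convex on $\operatorname{conv}D_t$, and suppose that $\varphi\le f\le\varphi+\beta$ on $D_t$. If $\gamma\ge\beta$, then $\mathcal E_\gamma f=f$. If $\gamma>\beta$, the only minimizer in (10) is the unit mass at $x$.*

*Proof.* Write $f=\varphi+r$ with $0\le r\le\beta$. Distinct integer points are at distance at least $1$. By Jensen's inequality, the objective of (10) is at least

$$\varphi(x)+\alpha_xr(x)+\gamma(1-\alpha_x)\ \ge\ f(x)+(\gamma-\beta)(1-\alpha_x).$$

Both statements follow. $\square$

### 6.2 Algorithm

For each $t$ and $\xi$, the algorithm keeps a model $V_t(\cdot,\xi)$. It is the maximum of the stored $\gamma$-cuts and of a constant lower bound on $Q_t^\gamma$, for instance the sum of the smallest possible costs at times $t,\dots,T$. Put $F_t=\mathcal B_tV_{t+1}$ for $t<T$, and $F_T=g$.

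*Solving the subproblem* at $(t,x,\xi)$ means computing, by a fixed deterministic rule:

- a minimizer $\alpha$ of (10) and a maximizer $\ell$ of (11), for $f=F_t(\cdot,\xi)$;
- if $t<T$, a decision $u(z)$ attaining $F_t(z,\xi)$, for each $z$ with $\alpha_z>0$.

For $\gamma=0$, the function $\ell$ is a Lagrangian cut in the sense of [22].

**Algorithm 2** (SDDP with $\gamma$-cuts). Repeat the following two passes, with fresh random draws.

1. **Forward pass.** Set $\hat x_0=0$. For $t=0,\dots,T-1$, solve the subproblem at $(t,\hat x_t,\xi_t)$, draw $z$ according to $\alpha$, set $\hat x_{t+1}=z+A_tu(z)$, and independently draw $\xi_{t+1}$ given $\xi_t$.
2. **Backward pass.** For $t=T,\dots,0$, solve the subproblem at $(t,\hat x_t,\xi_t)$ with the current models, and store $\ell$ in $V_t(\cdot,\xi_t)$.

The lower bound produced by the algorithm is $V_0(0,\xi_0)$. We can now state the main result.

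**Theorem 6.2.** *Consider problem (1) under Assumptions 1.1 and 3.1. Let $\Gamma=103\sqrt m\,(150\Delta)^mC$ and $\gamma\ge0$.*

*(i) For all $t$, all $x\in D_t$ and all $\xi$,*
$$0\le Q_t^{int}(x,\xi)-Q_t^\gamma(x,\xi)\le(\Gamma-\gamma)^+ .$$

*(ii) Almost surely, the models of Algorithm 2 stop changing after finitely many iterations, and then $V_0(0,\xi_0)=v^\gamma$.*

*(iii) If $\gamma>\Gamma$, this value is $v^{int}$, and the forward pass with the final models is an optimal policy of (1).*

*Proof.* (i) Let $\kappa=\min\{1,\gamma/\Gamma\}$, and define on $D_t$

$$G_t=(1-\kappa)Q_t^{hull}+\kappa Q_t^{int}.$$

By (9), $Q_t^{hull}\le G_t\le Q_t^{hull}+\gamma$. Lemma 6.1 therefore gives $\mathcal E_\gamma G_t=G_t$.

We show by backward induction that $Q_t^\gamma\ge G_t$. At time $T$, both functions equal $g$. If the inequality holds at time $t+1$, then monotonicity, the concavity of $\mathcal B_t$ and (6) yield

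$$Q_t^\gamma\ \ge\ \mathcal B_t\mathcal E_\gamma G_{t+1}\ =\ \mathcal B_tG_{t+1}\ \ge\ (1-\kappa)\mathcal B_tQ_{t+1}^{hull}+\kappa\,\mathcal B_tQ_{t+1}^{int}\ \ge\ G_t .$$

Using (9) again, we obtain

$$Q_t^{int}-Q_t^\gamma\le(1-\kappa)(Q_t^{int}-Q_t^{hull})\le(\Gamma-\gamma)^+.$$

(ii) The argument follows the usual pattern for finite convergence of SDDP [18, 22].

First, the inequality $V_t\le\mathcal E_\gamma Q_t^\gamma$ holds initially and is preserved. Indeed, if it holds at time $t+1$, then $F_t\le Q_t^\gamma$, and this is also true for $t=T$. By (11), every new cut lies below $\mathcal E_\gamma Q_t^\gamma$.

Second, only finitely many cuts can occur. At time $T$, a cut is determined by $(x,\xi)$. At time $t<T$, it is determined by $(x,\xi)$ and by the cuts stored at time $t+1$. The claim follows by backward induction.

Call a collection of stored cuts *stable* if no sample path of positive probability adds a new cut. The collections form an increasing Markov chain on a finite set, and an unstable collection is left with positive probability. So a stable collection is reached in finite time, almost surely.

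Fix a stable collection. We prove that $V_t(x,\xi)=\mathcal E_\gamma Q_t^\gamma(x,\xi)$ at every triple $(t,x,\xi)$ that the forward pass visits with positive probability. Take such a triple. If $t<T$, assume the claim at time $t+1$. For each $z$ with $\alpha_z>0$ we then have

$$F_t(z,\xi)=c_t(\xi)u(z)+\mathbb E\big[\mathcal E_\gamma Q_{t+1}^\gamma(z+A_tu(z),\xi_{t+1})\mid\xi_t=\xi\big]\ge Q_t^\gamma(z,\xi).\tag{13}$$

For $t=T$, we have $F_T=Q_T^\gamma$ by definition. By stability, the cut computed at $(t,x,\xi)$ is already stored. Therefore

$$
\begin{aligned}
V_t(x,\xi)&\ge\sum_z\alpha_z\big(F_t(z,\xi)+\gamma|z-x|^2\big)\\
&\ge\sum_z\alpha_z\big(Q_t^\gamma(z,\xi)+\gamma|z-x|^2\big)\ \ge\ \mathcal E_\gamma Q_t^\gamma(x,\xi)\ \ge\ V_t(x,\xi).
\end{aligned}\tag{14}
$$

Equality holds throughout, which completes the induction. Since $D_0=\{0\}$, we get $V_0(0,\xi_0)=v^\gamma$.

(iii) By (i), $Q_t^\gamma=Q_t^{int}$. By (9) and Lemma 6.1, $\mathcal E_\gamma Q_t^{int}=Q_t^{int}$. Equality in (14) shows that $\alpha$ minimizes (10) for $f=Q_t^{int}(\cdot,\xi)$. Since $\gamma>\Gamma$, Lemma 6.1 forces $\alpha$ to be the unit mass at $x$. The forward pass therefore follows the true dynamics and is feasible. Equality in (14) also gives equality in (13), so $u(x)$ attains the minimum in (4) at every visited state. The policy is optimal. $\square$

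**Corollary 6.3.** *Fix $m\ge1$, an integer $\Delta\ge3$ and $C>0$. Consider all instances of (1), of all horizons, that satisfy Assumptions 1.1 and 3.1. Each of the following numbers lies between $\frac14(\Delta-1)^mC$ and $103\sqrt m\,(150\Delta)^mC$:*

- *the supremum of $v^{int}-v^0$;*
- *the infimum of the values $\gamma$ for which $v^\gamma=v^{int}$ on every instance.*

*Proof.* Combine Theorem 6.2(i) with Proposition 5.1. $\square$

**Remark 6.4.** Suppose that every $D_t$ is contained in $\{0,1\}^m$. Then $|z|^2=\sum_iz_i$ on $D_t$, so every $\gamma$-cut is affine there. Theorem 6.2(iii) thus recovers the exactness of affine cuts for binary states, as in [4, Theorem 6.12] and [22].

**Remark 6.5.** For $\gamma>0$, the stage problems contain a concave quadratic term. It can be avoided by replacing $|z-x|^2$ with $\|z-x\|_1$ in (10). The cuts become $\lambda^0+\lambda\cdot z-\gamma\|z-\hat x\|_1$, as in [2], and they have a mixed integer linear description.

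Formula (11) remains valid for this family. Linear programming duality gives a maximizer with $\hat x=x$, and the triangle inequality shows that cuts with other centers lie below $\mathcal E_\gamma f$. Lemma 6.1 only uses that the penalty vanishes at $x$ and is at least $1$ at the other integer points. Hence Theorem 6.2 and Proposition 5.1 hold for these cuts with the same constants.

## 7 Conclusion

In problem (1), randomness affects only the costs, and the state is constrained only at the final date. For this model, the nonconvexity of the Bellman functions does not accumulate over time. Affine cuts lose at most $\Gamma$, an optimal relaxed policy can be rounded to a feasible policy within $\Gamma$ of the optimum, and cuts of curvature larger than $\Gamma$ solve the problem exactly. Up to an absolute constant in the base of the exponential, the worst case over all horizons already occurs with two stages.

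The numerical constants have not been optimized. They are too large to certify solutions of short instances such as the one tested in [4], and we report no computations. Remark 5.2 shows that an extension to intermediate state constraints would need further hypotheses.
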